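\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[boxed,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\xs}{x^{\star}}
\newcommand{\sbar}{\bar\sigma}
\newcommand{\shat}{\hat\sigma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Two Batches Suffice: Exact Time-Data Tradeoffs for the Proximal-Gradient Homotopy Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The proximal-gradient homotopy method can be analyzed exactly when every iteration draws new measurements, and up to constants when all iterations share the same ones. We ask how much resampling the exact behavior requires. For Gaussian measurements, it is enough that consecutive iterations use disjoint rows. In particular, alternating between two fixed batches of size $m$ gives the linear rate $\sqrt{(1+\epsilon)m_0/m}$, where $m_0$ is the phase transition of the underlying convex program. No Onsager correction is needed. The guarantee is nonasymptotic, does not involve the ambient dimension, and lasts for a number of iterations proportional to $m_0$. It covers sparse and group sparse vectors, matrices of small rank, and arbitrary convex constraints. The constant is exact, and it fails when consecutive batches share a fixed fraction of their rows.
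\end{abstract}

\section{Introduction}
Many inverse problems ask for a structured signal $\xs\in\RR^n$ given $M$ linear measurements
\begin{equation}\label{model}
y=A\xs+\omega,
\end{equation}
where $A\in\RR^{M\times n}$ is known and $\omega$ is noise. A convex regularizer $f$ encodes the structure, for example the $\ell_1$-norm for sparse vectors or the nuclear norm for low-rank matrices. It enters least squares either as a constraint or as a penalty. The constrained problem is commonly solved by projected gradient descent (PGD). The penalized one can be solved by the proximal-gradient homotopy method, which lowers the penalty as the iterations proceed \cite{XZ}.

For Gaussian $A$, the amount of data required is known precisely. Noiseless convex recovery has a phase transition at a number $m_0$ determined by $f$ and $\xs$ \cite{CRPW,ALMT}. Time-data tradeoffs describe how additional data speed up an algorithm. Oymak, Recht, and Soltanolkotabi \cite{ORS} proved the rate $\sqrt{8m_0/M}$ for PGD with a step size of about $1/M$.

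For the homotopy method, two extremes have been studied. Oymak and Soltanolkotabi \cite{OS} use a new batch of $m$ measurements in each iteration. The input of the proximal map is then essentially $\xs$ plus white Gaussian noise. Each step becomes a denoising problem, and the rate is essentially $\sqrt{m_0/m}$, with no unspecified constant. However, the amount of data grows with the number of iterations. Lv, Cui, and Liu \cite{LCL} use a single batch throughout and obtain the same rate up to a constant factor. Some loss is unavoidable, since reusing a batch biases the effective noise. This is the bias that the Onsager term of approximate message passing (AMP) cancels \cite{DMM,Mon}.

These results leave a question in between: \emph{how many independent copies of the data are needed for the method to behave as if it were resampled?} We show that two copies are enough. More generally, rows may be reused in any pattern, provided that no row is used twice in succession. A batch that rests for one iteration acts like new data, even if it has been used many times before. As a result, the update run on two halves of the data converges as soon as $M>2(1+\epsilon)m_0$, and each full pass reduces the error bound by the factor $2(1+\epsilon)m_0/M$.

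\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The vector $g$ is standard Gaussian, and $c,C,C_1$ denote positive absolute constants. Throughout, $A$ has i.i.d.\ $\mathcal N(0,1)$ entries, $\omega\sim\mathcal N(0,\nu^2I)$ is independent of $A$, and $\nu\ge0$. The signal $\xs$ and the initial point $x_0$ are fixed.

\begin{definition}[Alternating schedule]
A schedule is a fixed sequence of sets $S_0,S_1,\ldots\subseteq\{1,\ldots,M\}$, each of size $m$. It is \emph{alternating} if $S_t\cap S_{t+1}=\emptyset$ for all $t$.
\end{definition}

The main example has $M=2m$ and switches between two halves of the rows. Full resampling is another example. Let $A_t$ and $y_t$ consist of the rows of $A$ and $y$ in $S_t$. We study the update
\begin{equation}\label{update}
x_{t+1}=\prox_{f_t}\Big(x_t-\tfrac1mA_t^T(A_tx_t-y_t)\Big).
\end{equation}
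Here the $f_t$ are fixed proper closed convex functions, and $\prox_f(v)$ minimizes $f(x)+\frac12\|x-v\|^2$. The homotopy method takes $f_t=(\lambda_t/m)f$, where $\lambda_t$ is the continuation parameter. PGD takes $f_t$ to be the indicator of a convex set. Put
\begin{align*}
h_t&=x_t-\xs, & z_t&=h_t-\tfrac1mA_t^T(A_tx_t-y_t),\\
\shat_t&=\tfrac1m\|A_tx_t-y_t\|, & F_t(z)&=\prox_{f_t}(\xs+z)-\xs,
\end{align*}
so that $h_{t+1}=F_t(z_t)$.

\begin{definition}[Risk and degrees of freedom]
At noise level $\sigma$, the risk and the degrees of freedom of the $t$-th proximal map are
\[
R_t(\sigma)=\EE\|F_t(\sigma g)\|^2,\qquad D_t(\sigma)=\tfrac1\sigma\EE\ip{g}{F_t(\sigma g)}.
\]
By Stein's identity, $D_t(\sigma)=\EE(\dv F_t)(\sigma g)$.
\end{definition}

Given $m_0>0$, $\epsilon\in(0,1]$, and $\Delta_0>0$, define
\begin{equation}\label{nominal}
\sbar_t^2=(1+\epsilon)\frac{\Delta_t^2+\nu^2}{m},\qquad \Delta_{t+1}^2=m_0\sbar_t^2,
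\end{equation}
and let $\rho=\sqrt{(1+\epsilon)m_0/m}$. Apart from the slack $\epsilon$, this is the error recursion of the resampled method.

\section{Time-Data Tradeoffs under Alternating Schedules}
We first write $z_t$ as a combination of independent Gaussian vectors plus a remainder. This holds for every schedule. To treat the noise as part of the signal, set $\tilde h_t=(h_t,\nu,0,\ldots,0)\in\RR^{n+T}$, where $T$ is the number of iterations. Let $\Pi_t$ be the coordinate projection of $\RR^M$ onto $S_t$.

\begin{lemma}[Gaussian representation]\label{lem:rep}
Let $1\le T\le k\le m/16$ and $\gamma=4\sqrt k$. On an enlarged probability space there are a standard Gaussian matrix $\tilde G\in\RR^{(n+T)\times T}$ and a random matrix $P\in\RR^{M\times T}$ with orthonormal columns such that, for all $t<T$,
\[
z_t=G\theta_t+\xi_t,\quad \|\theta_t\|=\shat_t,\quad \Pi_tP\theta_t=P\theta_t .
\]
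Here $G$ consists of the first $n$ rows of $\tilde G$. Let $\beta_t=\|\Pi_tP\tilde G^T\tilde h_t\|$. With probability at least $1-3e^{-k}$, for all $t<T$,
\begin{align}
\big|m\shat_t-\sqrt m\|\tilde h_t\|\big|&\le\beta_t+2\gamma\|\tilde h_t\|,\label{rep1}\\
\sqrt m\|\xi_t\|&\le(1+2\gamma/\sqrt m)\beta_t+8\gamma\|\tilde h_t\|.\label{rep2}
\end{align}
\end{lemma}

Thus $\beta_t$ controls the deviation from resampling. The next lemma bounds the correlation of a proximal step with the directions orthogonal to $\theta$, uniformly over all remainders. It involves no smoothness or separability assumption.

\begin{lemma}[Decoupling induced by orthogonality]\label{lem:dec}
Let $F(z)=\prox_f(\xs+z)-\xs$, with $f$ proper, closed, and convex. Suppose that its degrees of freedom satisfy $D(\sigma)\le m_0$ for $0<\sigma\le\sbar$, and denote its risk by $R$. Let $G\in\RR^{n\times T}$ be standard Gaussian, $1\le T\le k\le m_0$, and $\zeta=C_1\sqrt{k/m_0}$. With probability at least $1-Cm_0e^{-2k}$,
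\begin{gather}
\Big|\|F(G\theta+\xi)\|-\sqrt{R(\|\theta\|)}\Big|\le\|\xi\|+\sqrt{\zeta m_0}\,\sbar,\label{dec1}\\
\begin{split}
&\ip{G\mu}{F(G\theta+\xi)-F(0)}\\
&\qquad\le\tfrac12m_0\|\mu\|^2+\tfrac12\|\xi\|^2+\zeta m_0\sbar^2
\end{split}\label{dec2}
\end{gather}
for all $\xi\in\RR^n$ and all orthogonal $\theta,\mu\in\RR^T$ with $\|\theta\|^2+\|\mu\|^2\le\sbar^2$.
\end{lemma}

Disjointness of $S_t$ and $S_{t+1}$ supplies exactly the orthogonality in Lemma \ref{lem:dec}. This leads to the main result.

\begin{theorem}[Alternating schedules obey the resampled recursion]\label{thm:main}
Run \eqref{update} with an alternating schedule, $m\ge m_0/4$, and $\Delta_0\ge\|x_0-\xs\|$. Suppose that for all $t$ and all $0<\sigma\le\sbar_t$,
\begin{equation}\label{cond}
R_t(\sigma)\le m_0\sbar_t^2,\qquad D_t(\sigma)\le m_0 .
\end{equation}
Let $T=\lfloor c\epsilon^6m_0\rfloor$. With probability at least $1-Cm_0\exp(-c\epsilon^6m_0)$, for all $t<T$,
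\begin{gather}
\|h_{t+1}\|\le(1+\epsilon)\Delta_{t+1},\label{main1}\\
\Big|\shat_t-\sqrt{(\|h_t\|^2+\nu^2)/m}\Big|\le\epsilon\sbar_t,\label{main2}\\
\Big|\|h_{t+1}\|-\sqrt{R_t(\shat_t)}\Big|\le\epsilon\Delta_{t+1}.\label{main3}
\end{gather}
\end{theorem}

\begin{remark}[Meaning of the bounds]
By \eqref{main2}, the residual on the next batch estimates the true error just as held-out data would. By \eqref{main3}, the next error is that of denoising $\xs$ in white noise of this level. These are the two identities of the resampled analysis. Here they hold even if the batch has already been used about $t/2$ times.
\end{remark}

\begin{remark}[Linear convergence rate]
If $m>(1+\epsilon)m_0$, then $\rho<1$, and \eqref{nominal} and \eqref{main1} give
\begin{equation}\label{rate}
\|x_t-\xs\|\le(1+\epsilon)\Big(\rho^t\Delta_0+\frac{\rho\,\nu}{\sqrt{1-\rho^2}}\Big),\quad t\le T .
\end{equation}
For fixed $\epsilon$ and $\rho$, the factor $\rho^T$ is exponentially small in $m_0$.

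Without noise, the choice $m=e(1+\epsilon)m_0$ reaches error $O(\eta\Delta_0)$ after about $2e(1+\epsilon)m_0\log(1/\eta)$ rows have been processed, as long as $2\log(1/\eta)\le T$. Under resampling, each of these rows is a new measurement. With two batches, $2e(1+\epsilon)m_0$ measurements suffice in total.
\end{remark}

Condition \eqref{cond} holds for every convex constraint.

\begin{theorem}[Time-data tradeoffs under convex constraints]\label{thm:pgd}
Let $\mathcal K$ be a closed convex set containing $\xs$, and let $\mathcal C$ be the closed cone generated by $\mathcal K-\xs$. Suppose its statistical dimension $m_0=\EE\|\mathcal P_{\mathcal C}g\|^2$ is positive, where $\mathcal P_{\mathcal C}$ is the projection onto $\mathcal C$. If every $f_t$ is the indicator of $\mathcal K$, then \eqref{cond} holds. Hence, if $m>(1+\epsilon)m_0$ and $\Delta_0\ge\|x_0-\xs\|$, PGD with an alternating schedule satisfies \eqref{rate} with the probability in Theorem \ref{thm:main}.
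\end{theorem}

\begin{remark}[Sharpness]
Take $\mathcal K=\xs+\mathcal C$, $\nu=0$, and $\Delta_0=\|h_0\|$. Then $R_t(\sigma)=m_0\sigma^2$. By \eqref{main2} and \eqref{main3}, $\|h_{t+1}\|$ differs from $\sqrt{m_0/m}\,\|h_t\|$ by at most $2\epsilon\Delta_{t+1}$. Summing these errors gives
\[
\Big|\frac{\|h_t\|}{(m_0/m)^{t/2}\|h_0\|}-1\Big|\le4\epsilon t,\qquad t\le\min\{T,1/\epsilon\}.
\]
So the constant in $\rho$ is exact for every convex cone. Over this range of $t$, the error follows a growing geometric sequence when $m_0/4\le m<m_0$.
\end{remark}

Disjointness is needed even in the simplest case.

\begin{proposition}[Overlap is harmful]\label{prop:overlap}
Let $\mathcal K$ be a subspace of dimension $m_0$ containing $\xs$ and $x_0$. Let $\nu=0$ and $\ell=|S_0\cap S_1|$. Then PGD satisfies
\[
\EE\|h_2\|^2\ge\Big(1+\frac{\ell(\ell-1)}{m^2}\Big)\Big(\frac{m_0+1}{m}\Big)^2\|h_0\|^2,
\]
with equality when $\ell=0$.
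\end{proposition}

\begin{remark}[A single copy]
In the same example, suppose all $M$ rows are used in every step. Then $h_t=W^th_0$, where $W$ is the compression of $I-A^TA/M$ to $\mathcal K$. In the proportional limit, the edge of the Marchenko--Pastur law gives $\|W\|\to2\sqrt{m_0/M}+m_0/M$. This exceeds one when $M<(3+2\sqrt2)m_0$. So for $M$ between $2m_0$ and about $5.83m_0$, the full-batch update diverges, while the update on two halves of the same data obeys \eqref{rate} with $\rho<1$ for small $\epsilon$.
\end{remark}

\begin{remark}[Related works]
Cycling through subsets of the data is an old acceleration device \cite{HL}, and stochastic thresholding methods have been analyzed up to constants \cite{NNW}. Smaller step sizes allow PGD to work down to $M\approx m_0$, with a rate that depends on the ambient dimension \cite{ORS}.

AMP follows the resampled recursion with a single batch, and therefore needs half as much data as our scheme. It requires a memory term whose coefficient is the divergence of the denoiser. Its state evolution is known for a fixed number of iterations in the proportional limit \cite{BM}, including for nonseparable denoisers \cite{BMN}. Finite-sample versions allow $o(\log n/\log\log n)$ iterations \cite{RV}, or polynomially many for particular separable denoisers \cite{LW1,LW2}. The dimension-free coupling in \cite{Ree} has bounds that can grow exponentially with the number of iterations.

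For a fixed number of iterations, the vanishing of the correction under alternation can be anticipated from the formalism of AMP with several matrices \cite{GB}. For a subspace, it reflects the multiplicativity of the $L^2$-norm on alternating products of centered free elements; see \cite{HaL}. We have not found the phenomenon stated for proximal methods. Nor do we know an earlier result of state evolution type that covers nonseparable proximal maps for a linear number of iterations.

Lemma \ref{lem:rep} is an instance of the conditioning technique of Bolthausen \cite{Bol,BM}. The idea of tracking a Gaussian combination plus a remainder is due to Li and Wei \cite{LW1}. Our new ingredient is \eqref{dec2}, which shows that the remainder contracts with the sharp constant.
\end{remark}

\section{Time-Data Tradeoffs in Sparse Signals Recovery}
We treat sparse and group sparse vectors together. Divide the coordinates into $L$ blocks of size $b$, and let $f$ be the sum of the Euclidean norms of the blocks. The case $b=1$ is the $\ell_1$-norm. Let $\chi$ be the norm of a standard Gaussian vector in $\RR^b$. For $1\le s<L$, define
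\begin{equation}\label{m0sparse}
m_0=\min_{\lambda\ge0}\Big\{s(b+\lambda^2)+(L-s)\EE(\chi-\lambda)_+^2\Big\},
\end{equation}
and let $\lambda^\star$ be the minimizer.

\begin{theorem}[Time-data tradeoffs in sparse signals recovery]\label{thm:sparse}
Suppose $\xs$ has at most $s$ nonzero blocks. Take $m_0$ from \eqref{m0sparse} and $\lambda_t=m\lambda^\star\sbar_t$. Then \eqref{cond} holds. Hence, if $m>(1+\epsilon)m_0$ and $\Delta_0\ge\|x_0-\xs\|$, the homotopy method with an alternating schedule satisfies \eqref{rate} with the probability in Theorem \ref{thm:main}.
\end{theorem}

\begin{remark}[Sharpness]
The number \eqref{m0sparse} is the asymptotic location of the phase transition of $\ell_1$ and group $\ell_1$ minimization \cite{ALMT,DJM}. For $b=1$ and $s/n\to0$, it is $(2+o(1))s\log(n/s)$. The rate in \cite{LCL} has the same order but an unspecified constant.
\end{remark}

Algorithm \ref{alg} states the method with two batches.

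\begin{algorithm}[ht]
\caption{Proximal-gradient homotopy with two batches}\label{alg}
\KwIn{two halves $(A^{(0)},y^{(0)})$ and $(A^{(1)},y^{(1)})$ with $m$ rows each; $f$, $m_0$, $\lambda^\star$, $\epsilon$, $\nu$, $T$; $\Delta_0\ge\|\xs\|$}
$x_0=0$\;
\For{$t=0,\ldots,T-1$}{
$j=t \bmod 2$\;
$\sbar_t=\sqrt{(1+\epsilon)(\Delta_t^2+\nu^2)/m}$\;
$v=x_t-\frac1m(A^{(j)})^T(A^{(j)}x_t-y^{(j)})$\;
$x_{t+1}=\prox_{\lambda^\star\sbar_tf}(v)$\;
$\Delta_{t+1}=\sqrt{m_0}\,\sbar_t$\;
}
\KwOut{$x_T$}
\end{algorithm}

\section{Time-Data Tradeoffs in Low-Rank Matrices Recovery}
Identify $\RR^n$ with the $d\times d$ matrices, so that errors are measured in the Frobenius norm. Let $f$ be the nuclear norm, and set
\begin{equation}\label{m0rank}
\lambda^\star=2\sqrt d+2\sqrt{\log d},\qquad m_0=r\big(2d+(\lambda^\star)^2\big)+2 .
\end{equation}

\begin{theorem}[Time-data tradeoffs in low-rank matrices recovery]\label{thm:rank}
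Suppose $\xs$ has rank at most $r$. With \eqref{m0rank} and $\lambda_t=m\lambda^\star\sbar_t$, condition \eqref{cond} holds. Hence, if $m>(1+\epsilon)m_0$ and $\Delta_0\ge\|x_0-\xs\|_F$, the homotopy method with an alternating schedule satisfies \eqref{rate} with the probability in Theorem \ref{thm:main}.
\end{theorem}

\begin{remark}[Sharpness]
Here $m_0=(6+o(1))rd$ as $d\to\infty$. This matches the phase transition of nuclear norm minimization when $r/d\to0$ \cite{CRPW,DGM}. For other values of $r/d$, Theorem \ref{thm:pgd} gives the exact constant for the constrained method.
\end{remark}

\section{Conclusion}
Two fixed batches reproduce the exact time-data tradeoff of the resampled proximal-gradient homotopy method. The only property of the schedule that matters in the proof is that consecutive batches are disjoint.

In exchange for the exact constant, our assumptions are narrower than those of \cite{LCL}. The measurements are Gaussian, the signal is fixed in advance, and the guarantee stops after $c\epsilon^6m_0$ iterations. We have not optimized the exponent of $\epsilon$. It remains open whether the rate persists for all iterations and whether it extends to matrices with independent sub-Gaussian entries.

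\appendices

\section{Proof of Lemma \ref{lem:rep}}
We use the following standard bounds.

\begin{fact}[{\cite[Theorem II.13]{DS}}]\label{fact:sv}
Let $Z$ be a standard Gaussian $p\times q$ matrix with $p\ge q$, and let $u\ge0$. Each of the events $s_{\max}(Z)>\sqrt p+\sqrt q+u$ and $s_{\min}(Z)<\sqrt p-\sqrt q-u$ has probability at most $e^{-u^2/2}$.
\end{fact}

\begin{proof}[Proof of Lemma \ref{lem:rep}]
Append $T$ independent standard Gaussian columns to $A$, obtaining $\tilde A$. We may assume that $\omega$ is $-\nu$ times the first new column. Then $Ax_t-y=\tilde A\tilde h_t$. Put $u_t=\Pi_t\tilde A\tilde h_t$. We have $\|u_t\|=m\shat_t$, and $z_t$ consists of the first $n$ coordinates of
\[
\tilde z_t=\tilde h_t-\tfrac1m\tilde A^Tu_t .
\]

\textbf{Step 1: Reveal the matrix.} For $t=0,\ldots,T-1$, make two queries.
\begin{itemize}
\item Choose a unit vector $q_t$ orthogonal to $q_0,\ldots,q_{t-1}$ such that $\tilde h_t\in\mathrm{span}(q_0,\ldots,q_t)$. Reveal $\tilde Aq_t$. This determines $u_t$.
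\item Choose a unit vector $p_t$ orthogonal to $p_0,\ldots,p_{t-1}$ such that $u_t\in\mathrm{span}(p_0,\ldots,p_t)$. Reveal $\tilde A^Tp_t$. This determines $\tilde h_{t+1}$.
\end{itemize}
The choices follow the Gram--Schmidt procedure, with a fixed measurable rule in degenerate cases.

At each stage, consider the compression of $\tilde A$ to the orthogonal complements of the $p$'s and $q$'s already queried. Given the earlier answers, it is a standard Gaussian map. This is true at the start. A new query reads one column or row of the compression, in orthonormal bases determined by the past. The rest of the answer is already known, and the other columns or rows are independent of the one read. So the property persists.

Let $E$ be an independent standard Gaussian $T\times T$ matrix, and define
\begin{align*}
\bar g_t&=\Big(I-\sum_{i<t}p_ip_i^T\Big)\tilde Aq_t+\sum_{i<t}E_{it}p_i,\\
g_t&=\Big(I-\sum_{j\le t}q_jq_j^T\Big)\tilde A^Tp_t+\sum_{j\le t}E_{tj}q_j .
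\end{align*}
Each entry of $E$ is used once. Hence each of $\bar g_0,g_0,\bar g_1,g_1,\ldots$ is standard Gaussian given its predecessors. It follows that $\bar G=[\bar g_t]$ and $\tilde G=[g_t]$ are standard Gaussian matrices.

With $P=[p_t]$ and $Q=[q_t]$, we claim that
\begin{equation}\label{identities}
\begin{split}
\tilde AQ&=\bar G+P(\tilde G^TQ-E),\\
\tilde A^TP&=\tilde G+Q(\bar G^TP-E^T).
\end{split}
\end{equation}
Indeed, $\ip{g_i}{q_t}$ equals $E_{it}$ for $i\ge t$ and $\ip{p_i}{\tilde Aq_t}$ for $i<t$. So column $t$ of the first identity is the definition of $\bar g_t$. Similarly, $\ip{\bar g_j}{p_t}$ equals $E_{tj}$ for $j>t$ and $\ip{q_j}{\tilde A^Tp_t}$ for $j\le t$. This gives the second identity.

\textbf{Step 2: Bound the remainder.} Set $\alpha=Q^T\tilde h_t$ and $\theta_t=-P^Tu_t/m$. Then $\|\alpha\|=\|\tilde h_t\|$ and $P\theta_t=-u_t/m$. In particular, $\|\theta_t\|=\shat_t$ and $P\theta_t$ is supported on $S_t$. By \eqref{identities},
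\begin{align*}
u_t&=\Pi_t\bar G\alpha+w,\qquad w=\Pi_tP(\tilde G^T\tilde h_t-E\alpha),\\
\tilde z_t&=\tilde G\theta_t+Q\big(\alpha-\tfrac1m\bar G^Tu_t-E^T\theta_t\big).
\end{align*}
Let $\xi_t$ consist of the first $n$ coordinates of the last term.

Apply Fact \ref{fact:sv} with $u=2\sqrt k$. With probability at least $1-(2T+1)e^{-2k}\ge1-3e^{-k}$, we have $\|E\|\le\gamma$, and the $T$ singular values of every $\Pi_t\bar G$, $t<T$, lie within $\gamma$ of $\sqrt m$. On this event, $\|w\|\le\beta_t+\gamma\|\tilde h_t\|$, and \eqref{rep1} follows.

Since $\gamma\le\sqrt m$, we also have $\|I-\bar G^T\Pi_t\bar G/m\|\le3\gamma/\sqrt m$. Therefore
\[
\sqrt m\|\xi_t\|\le3\gamma\|\tilde h_t\|+(1+\gamma/\sqrt m)\|w\|+\gamma\sqrt m\,\shat_t .
\]
By \eqref{rep1}, $\sqrt m\,\shat_t\le3\|\tilde h_t\|+\beta_t/\sqrt m$. Substituting this and the bound on $\|w\|$ gives \eqref{rep2}.
\end{proof}

\section{Proof of Lemma \ref{lem:dec}}
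We need concentration that is uniform over a sphere. The increment argument below is Schechtman's \cite{Sch}.

\begin{lemma}\label{lem:sphere}
Let $\Psi\colon\RR^n\to[0,\infty)$ be $1$-Lipschitz, let $G\in\RR^{n\times T}$ be standard Gaussian, and let $k\ge T$ and $\sigma\ge0$. With probability at least $1-Ce^{-2k}$,
\[
\sup_{\|\theta\|=\sigma}\Big|\Psi(G\theta)-\sqrt{\EE\Psi(\sigma g)^2}\Big|\le C\sigma\sqrt k .
\]
\end{lemma}

\begin{proof}
If $\|\theta\|=\|\theta'\|$, then $\theta+\theta'$ and $\theta-\theta'$ are orthogonal, so their images under $G$ are independent. Condition on $G(\theta+\theta')$, and write $G(\theta-\theta')=\|\theta-\theta'\|g$. Then $\Psi(G\theta)-\Psi(G\theta')$ is an odd function of $g$ with Lipschitz constant at most $\|\theta-\theta'\|$. By Gaussian concentration \cite[Theorem 5.2.2]{Ver}, its sub-Gaussian norm is at most $C\|\theta-\theta'\|$.

The tail form of Dudley's inequality \cite[Theorem 8.1.6]{Ver} now bounds the oscillation of $\Psi(G\theta)$ over the sphere by $C\sigma(\sqrt T+u)$, except with probability $2e^{-u^2}$. Take $u=\sqrt{2k}$. To finish, apply Gaussian concentration at one point of the sphere and use $\mathrm{Var}\,\Psi(\sigma g)\le\sigma^2$.
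\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dec}]
\textbf{Step 1: Deterministic inequalities.} Let $\psi$ be the convex conjugate of $h\mapsto\frac12\|h\|^2+f(\xs+h)$. It is convex, and its gradient is the $1$-Lipschitz map $F$. Define
\[
\phi(z)=\psi(z)-\psi(0)-\ip{F(0)}{z},
\]
so that $\nabla\phi=F-F(0)$. For all $u,v$ we have \cite[Theorem 2.1.5]{Nes}
\begin{equation}\label{smooth}
\begin{split}
\tfrac12\|F(u)-F(v)\|^2&\le\phi(u)-\phi(v)-\ip{\nabla\phi(v)}{u-v}\\
&\le\tfrac12\|u-v\|^2 .
\end{split}
\end{equation}
We record three consequences.

First, taking $v=0$ gives $\|\nabla\phi\|^2\le2\phi$. So $\sqrt{2\phi}$ is $1$-Lipschitz.

Second, $a\mapsto\phi(av)$ is convex with derivative zero at the origin. It is therefore nondecreasing for $a\ge0$, and \eqref{smooth} gives
\begin{equation}\label{ray}
\tfrac12\|F(av)-F(a'v)\|^2\le\phi(av)-\phi(a'v),\quad 0\le a'\le a .
\end{equation}

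Third, take $v=z+\xi$ in \eqref{smooth}. Use the nonnegativity of the middle expression with $u=z+w$, and its upper bound with $u=z$. Subtracting yields
\begin{equation}\label{probe}
\ip{w}{F(z+\xi)-F(0)}\le\phi(z+w)-\phi(z)+\tfrac12\|\xi\|^2 .
\end{equation}

\textbf{Step 2: High probability bounds.} Let $\bar\phi(\sigma)=\EE\phi(\sigma g)$. Then $\bar\phi(0)=0$ and $\bar\phi'(\sigma)=\sigma D(\sigma)$. Hence
\begin{equation}\label{heat}
0\le\bar\phi(\sigma)-\bar\phi(\sigma')\le\tfrac12m_0(\sigma^2-\sigma'^2),\quad 0\le\sigma'\le\sigma\le\sbar .
\end{equation}

Let $J=\lceil m_0\rceil$. Apply Lemma \ref{lem:sphere} to $\sqrt{2\phi}$ and to $\|F\|$ at the radii $j\sbar/J$, $0\le j\le J$. All these bounds hold together with probability at least $1-Cm_0e^{-2k}$, and we work on that event.

Since $2\bar\phi\le m_0\sbar^2$ and $k\le m_0$, on each of these spheres
\begin{equation}\label{unif}
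|\phi(G\theta)-\bar\phi(\|\theta\|)|\le C\sbar^2\sqrt{km_0}.
\end{equation}
By \eqref{heat}, $\bar\phi$ changes by at most $\sbar^2$ between consecutive radii. Since $\phi$ is monotone along rays, \eqref{unif} extends to all $\|\theta\|\le\sbar$ with a larger $C$.

To prove \eqref{dec2}, use \eqref{probe} with $z=G\theta$ and $w=G\mu$. By orthogonality, $\|\theta+\mu\|^2=\|\theta\|^2+\|\mu\|^2\le\sbar^2$. So \eqref{unif} and \eqref{heat} give
\[
\phi(G(\theta+\mu))-\phi(G\theta)\le\tfrac12m_0\|\mu\|^2+2C\sbar^2\sqrt{km_0},
\]
which is the required bound once $C_1\ge2C$.

To prove \eqref{dec1}, shrink $\theta$ radially to a point $\theta'$ on the nearest smaller or equal grid sphere. By \eqref{ray} and \eqref{unif},
\[
\|F(G\theta)-F(G\theta')\|\le C\sbar(km_0)^{1/4}.
\]
Taking expectations in \eqref{ray} with $v=g$ shows that
\[
\big|\sqrt{R(\|\theta\|)}-\sqrt{R(\|\theta'\|)}\big|\le\sqrt2\,\sbar .
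\]
On the grid sphere, $\|F(G\theta')\|$ is within $C\sbar\sqrt k$ of $\sqrt{R(\|\theta'\|)}$. The three errors add up to at most $\sqrt{\zeta m_0}\,\sbar$ if $C_1$ is large enough. Finally, $F$ is $1$-Lipschitz, which accounts for the term $\|\xi\|$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\begin{proof}
Set $k=c\epsilon^6m_0$ and $\kappa=\epsilon/20$. We may assume that $k\ge1$ and $C_1\ge4$. Choose $c\le1/64$ so small that
\[
\zeta=C_1\sqrt{k/m_0}\le\kappa^3/2 .
\]
Then $16k\le m$, $\gamma\le\zeta\sqrt{m_0}$, and $\gamma/\sqrt m\le2\zeta$. Write $\Lambda_t=\sqrt{\Delta_t^2+\nu^2}$, so that $\Lambda_t/\sqrt m=\sbar_t/\sqrt{1+\epsilon}$.

\textbf{Step 1: The good event.} Let $\tilde G$ be given by Lemma \ref{lem:rep}. Define the fixed vectors $v_t=(F_t(0),\nu,0,\ldots,0)$. Letting $\sigma\to0$ in \eqref{cond} shows that $\|v_t\|\le\Lambda_{t+1}$. Consider the event on which the following hold:
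\begin{itemize}
\item the bounds \eqref{rep1} and \eqref{rep2};
\item the conclusions of Lemma \ref{lem:dec} for every $F_t$, $t<T$, with $\sbar=\sbar_t$;
\item $\|\tilde G^Tv\|\le\zeta\sqrt{m_0}\|v\|$ for $v\in\{\tilde h_0,v_0,\ldots,v_{T-1}\}$.
\end{itemize}
By Fact \ref{fact:sv}, the last bound fails with probability at most $e^{-2k}$ for each $v$. Since $T\le k$, the event has probability at least $1-Cm_0e^{-k}$. Lemma \ref{lem:dec} is uniform in $\theta$, $\mu$, and $\xi$, so we may apply it to vectors that depend on $\tilde G$.

\textbf{Step 2: Deterministic induction.} We prove for $t<T$ that
\begin{equation}\label{ind}
\|h_t\|\le(1+2\kappa)\Delta_t,\qquad \beta_t\le(1+\kappa)\kappa\sqrt{m_0}\,\Lambda_t .
\end{equation}
This holds at $t=0$, because $\beta_0\le\|\tilde G^T\tilde h_0\|\le\zeta\sqrt{m_0}\Lambda_0$.

Assume \eqref{ind} at time $t$. Then $\|\tilde h_t\|\le(1+2\kappa)\Lambda_t\le1.1\Lambda_t$. Since $m_0\le4m$, \eqref{rep1} gives
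\[
\big|\sqrt m\,\shat_t-\|\tilde h_t\|\big|\le2\big((1+\kappa)\kappa+2.2\zeta\big)\Lambda_t\le3\kappa\Lambda_t .
\]
This proves \eqref{main2}. It also shows that $\shat_t\le(1+5\kappa)\sbar_t/\sqrt{1+\epsilon}$. Because $(1+5\kappa)^2+\kappa^2(1+\epsilon)\le1+\epsilon$, we obtain
\begin{equation}\label{room}
\|\theta_t\|^2+\kappa^2\sbar_t^2\le\sbar_t^2 .
\end{equation}
Next, \eqref{rep2} gives
\begin{align*}
\sqrt m\|\xi_t\|&\le\big((1+4\zeta)(1+\kappa)\kappa+8.8\zeta\big)\sqrt{m_0}\,\Lambda_t\\
&\le(1+2\kappa)\kappa\sqrt{m_0}\,\Lambda_t .
\end{align*}
Since $1+2\kappa\le\sqrt{1+\epsilon}$, it follows that
\begin{equation}\label{xi}
\|\xi_t\|\le\kappa\sqrt{m_0}\,\sbar_t=\kappa\Delta_{t+1}.
\end{equation}

We have $h_{t+1}=F_t(G\theta_t+\xi_t)$. By \eqref{dec1} and \eqref{xi},
\[
\Big|\|h_{t+1}\|-\sqrt{R_t(\shat_t)}\Big|\le(\kappa+\sqrt\zeta)\Delta_{t+1}\le2\kappa\Delta_{t+1}.
\]
This proves \eqref{main3}. By \eqref{cond} and \eqref{room}, $R_t(\shat_t)\le\Delta_{t+1}^2$. So $\|h_{t+1}\|\le(1+2\kappa)\Delta_{t+1}$, which gives \eqref{main1} and the first half of \eqref{ind} at time $t+1$.

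It remains to bound $\beta_{t+1}$ when $t+1<T$. Let $u\in\RR^M$ be a unit vector supported on $S_{t+1}$, and put $\mu=\kappa\sbar_tP^Tu$. Then $\|\mu\|\le\kappa\sbar_t$. The vector $P\theta_t$ is supported on $S_t$, which is disjoint from $S_{t+1}$. Hence
\[
\ip{\mu}{\theta_t}=\kappa\sbar_t\ip{u}{P\theta_t}=0 .
\]
This is the only place where the schedule matters. By \eqref{room}, we may apply \eqref{dec2}. Together with \eqref{xi}, it gives
\[
\kappa\sbar_t\ip{u}{PG^T(h_{t+1}-F_t(0))}\le(\kappa^2+\zeta)m_0\sbar_t^2 .
\]
Maximize over $u$, and use $\tilde h_{t+1}=(h_{t+1}-F_t(0),0)+v_t$. We find
\begin{align*}
\beta_{t+1}&\le(\kappa+\zeta/\kappa)\sqrt{m_0}\,\Delta_{t+1}+\zeta\sqrt{m_0}\,\Lambda_{t+1}\\
&\le(1+\kappa)\kappa\sqrt{m_0}\,\Lambda_{t+1}.
\end{align*}
This closes the induction.
\end{proof}

\section{Proofs of Theorems \ref{thm:pgd}--\ref{thm:rank} and Proposition \ref{prop:overlap}}
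For the theorems, only \eqref{cond} has to be checked. The risk bounds are standard \cite{OH,DJM}, and we include their proofs for completeness. If $v\in\partial f_t(\xs)$, then $F_t(v)=0$. Since $F_t$ is $1$-Lipschitz,
\begin{equation}\label{dist}
\|F_t(z)\|\le\|z-v\|\quad\text{for all }v\in\partial f_t(\xs).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:pgd}]
Let $h=F_t(\sigma g)$, which lies in $\mathcal C$. The variational inequality for the projection onto $\mathcal K$ gives
\[
\|h\|^2\le\sigma\ip gh\le\sigma\|\mathcal P_{\mathcal C}g\|\,\|h\| .
\]
Thus $\|h\|\le\sigma\|\mathcal P_{\mathcal C}g\|$ and $\ip gh\le\sigma\|\mathcal P_{\mathcal C}g\|^2$. Taking expectations yields $R_t(\sigma)\le m_0\sigma^2$ and $D_t(\sigma)\le m_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
Write $\lambda=\lambda^\star$, and fix $\sigma\le\sbar_t$. The objective in \eqref{m0sparse} has a negative derivative at zero, so its minimizer satisfies
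\begin{equation}\label{stationary}
s\lambda=(L-s)\EE(\chi-\lambda)_+ .
\end{equation}
The map $F_t$ acts on each block separately. Choose $s$ blocks that contain the support of $\xs$. On each of them, apply \eqref{dist} with a fixed subgradient, whose norm is at most $\lambda\sbar_t$. The risk of the block is then at most $\sbar_t^2(b+\lambda^2)$. Its degrees of freedom are at most $b$, because the map is $1$-Lipschitz.

On any other block, the output is parallel to the noise and has norm $(\sigma\chi-\lambda\sbar_t)_+$. The risk is at most $\sbar_t^2\EE(\chi-\lambda)_+^2$. The degrees of freedom are
\begin{align*}
\EE\chi(\chi-\lambda\sbar_t/\sigma)_+&\le\EE\chi(\chi-\lambda)_+\\
&=\EE(\chi-\lambda)_+^2+\lambda\EE(\chi-\lambda)_+ .
\end{align*}
Summing over the blocks gives $R_t(\sigma)\le m_0\sbar_t^2$. By \eqref{stationary}, it also gives $D_t(\sigma)\le m_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
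Write $\lambda=\lambda^\star$ and $\tau=\lambda\sbar_t$, and fix $\sigma\le\sbar_t$. Let $Z$ be a standard Gaussian $d\times d$ matrix. By Fact \ref{fact:sv},
\begin{equation}\label{tail}
\PP(\|Z\|>\lambda+u)\le d^{-2}e^{-u^2/2},\qquad u\ge0 .
\end{equation}

Let $\xs=U\Sigma V^T$ be a compact singular value decomposition, and put $Z'=(I-UU^T)Z(I-VV^T)$. Let $W$ be $\sigma Z'$ with its singular values clipped at $\tau$. Then $\tau UV^T+W\in\partial f_t(\xs)$. The matrix $Z-Z'$ is standard Gaussian on a subspace of dimension at most $2rd$. So \eqref{dist} and \eqref{tail} give
\begin{align*}
R_t(\sigma)&\le2rd\sigma^2+r\tau^2+d\sbar_t^2\,\EE(\|Z\|-\lambda)_+^2\\
&\le(2rd+r\lambda^2+2/d)\,\sbar_t^2\le m_0\sbar_t^2 .
\end{align*}

Almost surely, no singular value of $\xs+\sigma Z$ equals $\tau$. The number $j$ of singular values above $\tau$ is then locally constant. If $\|Z\|\le\lambda$, Weyl's inequality gives $j\le r$. In that case the proximal map sends a neighborhood of $\xs+\sigma Z$ into the manifold of rank-$j$ matrices, whose dimension is at most $2rd$. Its Jacobian has rank at most $2rd$ and norm at most one, so its trace is at most $2rd$. If $\|Z\|>\lambda$, the trace is at most $d^2$. By \eqref{tail}, $D_t(\sigma)\le2rd+1\le m_0$.
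\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:overlap}]
Identify $\mathcal K$ with $\RR^{m_0}$. Let $a_i$ be the projections of the rows of $A$ onto $\mathcal K$, and put $X_i=a_ia_i^T-I$ and $W_t=-\frac1m\sum_{i\in S_t}X_i$. Then $h_2=W_1W_0h_0$. By rotation invariance,
\[
\frac{\EE\|h_2\|^2}{\|h_0\|^2}=\frac1{m_0m^4}\sum_{i,l\in S_0}\sum_{j,k\in S_1}\EE\tr(X_iX_jX_kX_l).
\]
A term vanishes if some index occurs exactly once. We have $\EE X_i^2=(m_0+1)I$, and $\EE X_iBX_i=(\tr B)I+B$ for fixed symmetric $B$. Set $K=m_0(m_0+1)^2$. The remaining terms are of four types:
\begin{itemize}
\item $m^2-\ell$ terms with $i=l\ne j=k$, each equal to $K$;
\item $\ell(\ell-1)$ terms with $i=j\ne k=l$, each equal to $K$;
\item $\ell(\ell-1)$ terms with $i=k\ne j=l$, each equal to $m_0(m_0+3)$;
\item $\ell$ terms with all indices equal, each at least $(\EE\tr X_i^2)^2/m_0=K$.
\end{itemize}
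The sum is at least $(m^2+\ell(\ell-1))K$, with equality when $\ell=0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{XZ} L.~Xiao and T.~Zhang, ``A proximal-gradient homotopy method for the sparse least-squares problem,'' \emph{SIAM J. Optim.}, vol.~23, 2013.
\bibitem{CRPW} V.~Chandrasekaran, B.~Recht, P.~A. Parrilo, and A.~S. Willsky, ``The convex geometry of linear inverse problems,'' \emph{Found. Comput. Math.}, vol.~12, 2012.
\bibitem{ALMT} D.~Amelunxen, M.~Lotz, M.~B. McCoy, and J.~A. Tropp, ``Living on the edge: Phase transitions in convex programs with random data,'' \emph{Inf. Inference}, vol.~3, 2014.
\bibitem{ORS} S.~Oymak, B.~Recht, and M.~Soltanolkotabi, ``Sharp time--data tradeoffs for linear inverse problems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.
\bibitem{OS} S.~Oymak and M.~Soltanolkotabi, ``Fast and reliable parameter estimation from nonlinear observations,'' \emph{SIAM J. Optim.}, vol.~27, 2017.
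\bibitem{LCL} X.~Lv, W.~Cui, and Y.~Liu, ``Time-data tradeoffs in structured signals recovery via the proximal-gradient homotopy method,'' arXiv:2104.02861, 2021.
\bibitem{DMM} D.~L. Donoho, A.~Maleki, and A.~Montanari, ``Message-passing algorithms for compressed sensing,'' \emph{Proc. Natl. Acad. Sci.}, vol.~106, 2009.
\bibitem{Mon} A.~Montanari, ``Graphical models concepts in compressed sensing,'' arXiv:1011.4328, 2010.
\bibitem{HL} H.~M. Hudson and R.~S. Larkin, ``Accelerated image reconstruction using ordered subsets of projection data,'' \emph{IEEE Trans. Med. Imag.}, vol.~13, 1994.
\bibitem{NNW} N.~Nguyen, D.~Needell, and T.~Woolf, ``Linear convergence of stochastic iterative greedy algorithms with sparse constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.
\bibitem{BM} M.~Bayati and A.~Montanari, ``The dynamics of message passing on dense graphs, with applications to compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
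\bibitem{BMN} R.~Berthier, A.~Montanari, and P.-M. Nguyen, ``State evolution for approximate message passing with non-separable functions,'' \emph{Inf. Inference}, vol.~9, 2020.
\bibitem{RV} C.~Rush and R.~Venkataramanan, ``Finite sample analysis of approximate message passing algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.
\bibitem{LW1} G.~Li and Y.~Wei, ``A non-asymptotic framework for approximate message passing in spiked models,'' arXiv:2208.03313, 2022.
\bibitem{LW2} G.~Li and Y.~Wei, ``A non-asymptotic distributional theory of approximate message passing for sparse and robust regression,'' arXiv:2401.03923, 2024.
\bibitem{Ree} G.~Reeves, ``Dimension-free bounds for generalized first-order methods via Gaussian coupling,'' preprint, 2025.
\bibitem{GB} C.~Gerbelot and R.~Berthier, ``Graph-based approximate message passing iterations,'' \emph{Inf. Inference}, vol.~12, 2023.
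\bibitem{HaL} U.~Haagerup and F.~Larsen, ``Brown's spectral distribution measure for $R$-diagonal elements in finite von Neumann algebras,'' \emph{J. Funct. Anal.}, vol.~176, 2000.
\bibitem{Bol} E.~Bolthausen, ``An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model,'' \emph{Commun. Math. Phys.}, vol.~325, 2014.
\bibitem{DJM} D.~L. Donoho, I.~Johnstone, and A.~Montanari, ``Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{DGM} D.~L. Donoho, M.~Gavish, and A.~Montanari, ``The phase transition of matrix recovery from Gaussian measurements matches the minimax MSE of matrix denoising,'' \emph{Proc. Natl. Acad. Sci.}, vol.~110, 2013.
\bibitem{DS} K.~R. Davidson and S.~J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, 2001.
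\bibitem{Sch} G.~Schechtman, ``Two observations regarding embedding subsets of Euclidean spaces in normed spaces,'' \emph{Adv. Math.}, vol.~200, 2006.
\bibitem{Ver} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\bibitem{Nes} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{OH} S.~Oymak and B.~Hassibi, ``Sharp MSE bounds for proximal denoising,'' \emph{Found. Comput. Math.}, vol.~16, 2016.
\end{thebibliography}

\end{document}
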